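# Deconvolution beyond the Logarithmic Rate for Almost Every Reversible Hidden Markov Chain.

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reversible Markov chain on $[0,1]$ with a positive transition density of Sobolev smoothness $\sigma>1$ is observed with additive noise of known analytic density, for instance Gaussian noise. In the worst case, its stationary and transition densities can only be estimated at a power of $1/\log n$. We show that this behaviour is exceptional. For almost every such chain, in the sense of prevalence, an explicit estimator that does not depend on $\sigma$ attains the rate $\exp(-c\sqrt{\log n\,\log\log n})$ in every $L^{p'}$ norm, $1\le p'<\infty$. At almost every chain, this rate is optimal up to the value of $c$. The gain comes from blocks of about $\sqrt{\log n/\log\log n}$ consecutive observations, and blocks of that length are necessary.

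## 1 Introduction.

Let $X=(X_i)$ be a stationary Markov chain with stationary density $f$ and transition density $\pi$. We observe
$$Y_i=X_i+\varepsilon_i,\qquad 1\le i\le n,$$
where the $\varepsilon_i$ are i.i.d., independent of $X$, with known density $k$. We ask how accurately $f$ and $\pi$ can be recovered, and whether the Markov property helps.

### 1.1 Noisy Markov chains as a linear inverse problem.

Put $F(x,y)=f(x)\pi(x,y)$. The densities of $Y_1$ and $(Y_1,Y_2)$ are $k*f$ and $(k\otimes k)*F$. Clémençon (2003) inverted these two convolutions by wavelet-vaguelette thresholding, and obtained polynomial rates when the Fourier transform of $k$ decays polynomially. Lacour (2008a,b) removed his logarithmic loss in $L^2$.

Lacour (2008a) also treated supersmooth noise, which includes Gaussian errors and the $\log\chi^2_1$ errors of stochastic volatility models. For densities of finite smoothness the rate is then a power of $1/\log n$, as in the independent case of Carroll & Hall (1988) and Fan (1991). Logarithmic rates are likewise obtained under other forms of dependence (van Es, Spreij & van Zanten (2003), Comte, Dedecker & Taupin (2008), Kulik (2008)). Gassiat, Le Corff & Lehéricy (2020, 2022) showed that dependence can replace knowledge of the noise law, and their rates are logarithmic too. We know of no faster rate for a full Sobolev class of chains, or for a generic subset of one.

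### 1.2 Worst chains and typical chains.

A minimax analysis cannot reveal any benefit of the Markov property here, because independent sequences are Markov chains. One may instead ask for the rate at almost every chain. For classical estimators in direct problems, this makes no difference (Fraysse (2013)). In the present model it changes the nature of the rate. Set
$$\ell_n=\sqrt{\log n\,\log\log n}.$$
We prove that, for almost every reversible chain of smoothness $\sigma>1$, the optimal error for both $f$ and $\pi$ lies between $e^{-C\ell_n}$ and $e^{-c\ell_n}$. This is smaller than every power of $1/\log n$, and larger than every power of $1/n$. In particular, one noisy trajectory is far more informative about $f$ than $n$ independent noisy draws from $f$.

### 1.3 Long blocks and spectral methods.

The law of a pair $(Y_1,Y_2)$ determines the law of every longer block, but it does so unstably. Long blocks therefore carry additional statistical information.

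For finite state spaces, a related fact is known. A generic hidden chain with more states than output symbols can be identified from sufficiently long windows (Allman, Matias & Rhodes (2009), Huang, Ge, Kakade & Dahleh (2016)). Sharan, Kakade, Liang & Valiant (2017) and Bhaskara, Chen, Perreault & Vijayaraghavan (2019) give quantitative versions, with random emission laws and conditions on the transition matrix. Here the emission law is fixed, the transition operator is compact, and the states must be located on a continuum.

Our estimator uses matrices of correlations between past and future, as in Hsu, Kakade & Zhang (2012) and, for reversible dynamics, Wu, Prinz & Noé (2015). It extracts a law from these matrices in the manner of Gauss quadrature (Golub & Welsch (1969)). The main new ingredient is an approximation theorem for conditional expectations of future observations, Proposition 3. Its proof uses the Gaussian conditioning device of Bolthausen (2014). The lower bound uses a memory expansion of the kind introduced by Mori (1965).

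### 1.4 Contents.

Section 2 describes the model (2.1), the moment matrices (2.2) and the estimator (2.3), and states the lower and upper bounds (2.4). Section 3 contains the proofs.

## 2 Estimation of a noisy reversible chain from long blocks.

### 2.1 Statistical model.

**Assumptions.** Fix $\sigma>1$. Let $\mathcal A_\sigma$ be the affine space of symmetric functions in $H^\sigma([0,1]^2)$ with integral one. Its elements are continuous, and the strictly positive ones form an open subset $\mathcal P_\sigma$. Each $F\in\mathcal P_\sigma$ defines a stationary reversible chain on $[0,1]$, with $f(x)=\int F(x,y)dy$ and $\pi(x,y)=F(x,y)/f(x)$.

The upper bound uses only the first of the following conditions, and the lower bounds use only the second.

**(K1)** $Ee^{t|\varepsilon_1|}<\infty$ for some $t>0$.

**(K2)** $k$ is smooth and $\|k^{(d)}\|_{L^1(\mathbb R)}\le C_0^{d+1}d!$ for all $d\ge0$.

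By Cauchy's formula, (K2) holds if $k$ extends holomorphically to a strip, with bounded $L^1$ norms on horizontal lines. The Gaussian, logistic and $\log\chi^2_1$ densities satisfy both conditions.

**Wavelet spaces.** We write $\|\cdot\|$ for the $L^2$ norm. Take a multiresolution analysis on $[0,1]$ of regularity greater than $\sigma$ (Cohen, Daubechies & Vial (1993)), and index its spaces $V_N$ by their dimension, a power of two $N\ge N_0\ge16$. They are nested and contain the constants. Let $P_N$ be the orthogonal projection on $V_N$. We use the following standard facts (see Cohen (2003)).

**(W1)** The restrictions of $V_N$ to an interval of length $h$ form a space of dimension at most $Nh+C$. The space $V_N\ominus V_{N/2}$ has an orthonormal basis bounded by $C\sqrt N$.

**(W2)** For $0\le s<t\le\sigma$, $\|u-P_Nu\|_{H^s}\le CN^{s-t}\|u\|_{H^t}$. For $u$ in $V_N$ or in $V_N\otimes V_N$, $\|u\|_{H^t}\le CN^t\|u\|$.

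**Almost every chain.** Let $V_N^0$ consist of the elements of $V_N$ with integral zero. Let $g_N$ be a standard Gaussian vector of $V_N^0$. Let $G_N$ be a standard Gaussian vector of the space of symmetric kernels in $V_N^0\otimes V_N^0$. Both refer to the $L^2$ inner product, and all these vectors are independent. For $\tau>0$ put
$$a_N=\frac{\tau N^{-\sigma-1}}{\sqrt{\log N}\,\log\log N},\qquad \zeta=\sum_Na_Ng_N,\qquad Z=\sum_Na_NG_N .$$
By (W2), these dyadic series converge almost surely in $H^\sigma$.

**Definition 1** *A property holds for almost every $F\in\mathcal P_\sigma$ if, for every $F_0\in\mathcal A_\sigma$ and every $\tau>0$, the kernel*
$$F(x,y)=F_0(x,y)+\zeta(x)+\zeta(y)+Z(x,y)\tag{1}$$
*almost surely has the property on the event $\{F\in\mathcal P_\sigma\}$.*

The exceptional sets in our theorems are therefore Haar null (Christensen (1972)), or shy (Hunt, Sauer & Yorke (1992)). This is the usual infinite-dimensional substitute for Lebesgue measure zero, and it does not refer to a prior. Note that the centre $F_0$ is arbitrary and need not be smoother than the perturbation.

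### 2.2 Three moment matrices.

Let $\mathcal Q_L$ be the space of polynomials $Q(x_0,\dots,x_L)$ of degree at most $2L$ in each variable. We identify $Q$ with its coefficient vector, whose Euclidean and $\ell^1$ norms are $|Q|$ and $|Q|_1$. The constant polynomial is $\mathbf 1$. Define
$$OQ(x)=E\big(Q(X_0,\dots,X_L)\mid X_0=x\big).$$
Extend the chain to negative times, and write $Q_t^\pm=Q(X_t,X_{t\pm1},\dots,X_{t\pm L})$. Define matrices $S_0,S_1,S_2$ by the first equality in each line below. The second equality follows from the Markov property and reversibility:
$$\begin{aligned}
Q^{\top}S_0\tilde Q&=E\big(Q_0^-\tilde Q_0^+\big)=\int OQ\;O\tilde Q\;f,\\
Q^{\top}S_1\tilde Q&=E\big(Q_0^-X_0\tilde Q_0^+\big)=\int x\;OQ\;O\tilde Q\;f,\\
Q^{\top}S_2\tilde Q&=E\big(Q_0^-\tilde Q_1^+\big)=\iint OQ(x)\,O\tilde Q(y)\,F(x,y)\,dx\,dy .
\end{aligned}\tag{2}$$
Every entry is a moment $E\prod_{i=0}^{2L+1}X_i^{d_i}$, with $d_i\le4L+1$ and $\sum d_i\le4L(L+1)+1$.

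These moments have unbiased estimators. Define the Appell polynomials $A_d$ of the noise by
$$\sum_{d\ge0}A_d(y)\frac{z^d}{d!}=\frac{e^{zy}}{Ee^{z\varepsilon_1}} .$$
Then $EA_d(x+\varepsilon_1)=x^d$, so we may use
$$\frac1{n-2L-1}\sum_{t=1}^{n-2L-1}\ \prod_{i=0}^{2L+1}A_{d_i}(Y_{t+i}).\tag{3}$$

### 2.3 An algorithm for the stationary and transition densities.

#### 2.3.1 The estimator.

Let $\varphi_0=1$ and $\varphi_r(x)=\sqrt2\cos(\omega_rx)$ be the cosine basis of $L^2([0,1])$, where $\omega_r$ is the $r$-th positive zero of the sine function.

**Algorithm 2** *Let $L$ be the largest integer with $L^{L^2}\le n^{1/40}$, and let $\lambda=n^{-1/4}$.*

[1] *Estimate the entries of $S_0,S_1,S_2$ by (3) and symmetrize, obtaining $\hat S_0,\hat S_1,\hat S_2$.*

[2] *Form $\hat S=\hat S_0+\lambda I$ and $\Xi=\hat S^{-1}\hat S_1$.*

[3] *For $J\le L^L$, set*
$$\hat F_J=\sum_{r,s=0}^J\hat c_{rs}\,\varphi_r\otimes\varphi_s,\qquad \hat c_{rs}=\big(\varphi_r(\Xi)\mathbf 1\big)^{\top}\hat S_2\,\varphi_s(\Xi)\mathbf 1 .$$

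[4] *Let $\hat F=\hat F_{\hat J}$, where $\hat J$ is the largest $J\le L^L$ with $\|\hat F_J\|_{H^1}\le\log n$. If there is no such $J$, or if $\hat S$ is not positive definite, let $\hat F=0$.*

[5] *Return $\hat f(x)=\int\hat F(x,y)dy$ and $\hat\pi(x,y)=\hat F(x,y)/\max(\hat f(x),1/\log n)$.*

The matrices have size $n^{o(1)}$. The only input besides the data is the noise law.

#### 2.3.2 Insights.

The matrix $\Xi$ approximates multiplication by the hidden state $x$ on the space of functions $OQ$. These functions are unknown, but (2) gives their inner products. The algorithm succeeds if they approximate smooth functions well, with coefficients that are not too large. The next result says that they almost always do.

**Proposition 3** *There is $\kappa=\kappa(\sigma)\in(0,1)$ with the following property. For almost every $F\in\mathcal P_\sigma$ and all sufficiently large $L$, there is a linear map $\mathcal R:H^1([0,1])\to\mathcal Q_L$ such that $\mathcal R1=\mathbf 1$ and*
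$$\|O\mathcal Ru-u\|\le L^{-\kappa L}\|u\|_{H^1},\qquad|\mathcal Ru|\le L^{L^2}\|u\|.\tag{4}$$
*This remains true if $\zeta$ is omitted from (1).*

Polynomials of degree $2L$ in $x_0$ alone would give an error of order $1/L$. Informally, the improvement arises as follows. A transition of finite smoothness sends part of its input to high frequencies, at polynomial cost. Multiplication by polynomials of degree $L$ then cuts each output into nearly $L$ localized pieces. Each additional observation thus multiplies the number of usable functions by a power of $L$. The constraint $L^2\log L\lesssim\log n$ leads to a resolution $L^{-cL}=e^{-c'\ell_n}$.

### 2.4 Optimality of the algorithm. Asymptotics of the risk.

#### 2.4.1 Lower bounds.

**Theorem 4** *Assume (K2). Let $\tilde f_n,\tilde\pi_n$ be any estimators based on $Y_1,\dots,Y_n$. For almost every $F\in\mathcal P_\sigma$ and all sufficiently large $n$,*
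$$\min\big(E_F\|\tilde f_n-f\|_1,\ E_F\|\tilde\pi_n-\pi\|_1\big)\ \ge\ \exp\big(-11(\sigma+2)\,\ell_n\big).$$

The second bound measures the information contained in short blocks.

**Theorem 5** *Assume (K2), and let $1\le b_n\le n$. Let $\tilde f_n,\tilde\pi_n$ be any estimators based on $n$ independent copies of $(Y_1,\dots,Y_{b_n})$. For almost every $F\in\mathcal P_\sigma$ and all sufficiently large $n$,*
$$\min\big(E_F\|\tilde f_n-f\|_1,\ E_F\|\tilde\pi_n-\pi\|_1\big)\ \ge\ (\log n)^{-3(\sigma+2)b_n}.$$

**Remark 6** The case $b_n=1$ is ordinary deconvolution, and $b_n=2$ corresponds to the linear inverse problem of 1.1. In both cases the rate remains logarithmic at almost every parameter. Discarding a null set is therefore not enough, by itself, to improve the rate. The case $b_n=1$ also shows that every estimator of $f$ based on a trajectory has logarithmic error at some kernel $f\otimes f\in\mathcal P_\sigma$. The exceptional set in the next theorem is thus unavoidable.

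#### 2.4.2 Upper bounds.

The following is our main result.

**Theorem 7** *Assume (K1), and let $\sigma>1$. For each $1\le p'<\infty$ there is a constant $c=c(\sigma,p')>0$ such that, for almost every $F\in\mathcal P_\sigma$ and all sufficiently large $n$, Algorithm 2 satisfies*
$$\Big(E_F\|\hat f-f\|_{p'}^{p'}+E_F\|\hat\pi-\pi\|_{p'}^{p'}\Big)^{1/p'}\ \le\ \exp\big(-c\sqrt{\log n\,\log\log n}\big).$$
*This remains true if $\zeta$ is omitted from (1).*

**Remark 8** The kernel $Z$ has zero marginals. Taking $F_0=f\otimes f$ in the last assertion shows that *every* positive density $f\in H^\sigma$ is estimated at this rate, for almost every reversible chain that leaves it invariant.

The proof also applies to $n$ independent blocks of length $2L+2\asymp\sqrt{\log n/\log\log n}$, with (3) replaced by the average over blocks. By Theorem 5, no block length of smaller order gives the rate $e^{-c\ell_n}$.

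**Remark 9** The result is asymptotic. The constant $c$ depends neither on $F$ nor on the noise, but the required sample size depends on both. We have not determined the optimal constant in the exponent. Reversibility is essential to (2), and we do not prove an upper bound for non-reversible chains.

## 3 Proofs of Theorems 4, 5 and 7.

We prove Proposition 3 first, then Theorem 7, and finally the lower bounds. Constants $C$ may change from line to line.

### 3.1 Approximation by conditional expectations.

By conditioning on $\zeta$, it suffices to prove Proposition 3 for $F=F_0+Z$. The marginal $f\in H^\sigma$ is then deterministic, and we may assume that it is positive. We identify kernels with integral operators and put $\Pi v=f^{-1}Fv$.

Choose $\beta$ and $\delta>0$, depending only on $\sigma$, such that
$$\tfrac12<\beta<\min(1,\sigma-\tfrac12),\qquad(2\sigma+1)\delta<\min(1,\sigma-\tfrac12-\beta).\tag{5}$$
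Let $M_0=N_0$, and let $M_j/M_{j-1}$ be the power of two in $[16j^\delta,32j^\delta)$. Then
$$\log M_j=\delta j\log j+O(j).\tag{6}$$

**A sequence of subspaces.** Take $j_0$ with $\sum_{j>j_0}j^{-2\beta}\le10^{-2}$. Choose a deterministic space of polynomials $W_{j_0}$, of dimension $M_{j_0}$ and containing $1$, on which $\|w-P_{M_{j_0}}w\|\le\|w\|/10$. It exists because polynomials are dense in $L^2$. For $j>j_0$ we shall set
$$U_j=V_{M_j}\cap W_{j-1}^\perp,\qquad W_j=W_{j-1}+(I+\Delta_j)U_j,$$
where $\Delta_j:U_j\to H^1$ is a linear map satisfying
$$\|\Delta_ju\|\le j^{-\beta}\|u\|,\qquad\|\Delta_ju\|_{H^1}\le j^{1-\beta}M_{j-1}\|u\|.\tag{7}$$
By convention, $W_{j_0-1}=\{0\}$, $U_{j_0}=W_{j_0}$ and $\Delta_{j_0}=0$.

**Lemma 10** *Suppose that (7) holds up to step $j$. Then $\dim W_j=M_j$, and*
$$\|w-P_{M_j}w\|\le\tfrac12\|w\|\qquad(w\in W_j).\tag{8}$$
*Moreover, with a constant $C$ independent of $j$,*
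$$\operatorname{dist}(u,W_j)\le C^{j}M_j^{-1/2}\|u\|_{H^1}\qquad(u\in H^1).\tag{9}$$

**Proof.** Write $w=\sum_{i=j_0}^j(I+\Delta_i)u_i$ with $u_i\in U_i$. Since $u_i\perp W_{i-1}$, the projection of $(I+\Delta_i)u_i$ on $W_{i-1}$ has norm at most $\|\Delta_iu_i\|$. The remaining component lies in $W_i\ominus W_{i-1}$ and has norm at least $\frac9{10}\|u_i\|$. These components are mutually orthogonal. By the Cauchy–Schwarz inequality and the choice of $j_0$,
$$\operatorname{dist}(w,W_{t-1})\ge\frac45\Big(\sum_{i=t}^j\|u_i\|^2\Big)^{1/2},\qquad j_0\le t\le j.\tag{10}$$
On the other hand,
$$\|w-P_{M_j}w\|\le\frac1{10}\|u_{j_0}\|+\sum_i\|\Delta_iu_i\|\le\frac15\Big(\sum_i\|u_i\|^2\Big)^{1/2}.$$
Together with (10) for $t=j_0$, this gives (8) and shows that the sum defining $W_j$ is direct. By (8) at step $j-1$, $P_{M_j}$ is injective on $W_{j-1}$. Inductively, $\dim U_j=M_j-M_{j-1}$ and $\dim W_j=M_j$.

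Now let $d_i=\operatorname{dist}(u,W_i)$, and let $w$ be the projection of $u$ on $W_j$. By (10), $\|u_i\|\le2d_{i-1}$. The spaces $W_j$ and $V_{M_j}$ have the same dimension, so their principal angles are symmetric. Hence (8) implies $\|P_{M_j}y\|\le\|y\|/2$ for $y\perp W_j$. In particular,
$$d_j\le2\|(I-P_{M_j})(u-w)\|.$$
By (W2) and (7),
$$\|(I-P_{M_j})\Delta_iu_i\|\le C\big(\|\Delta_iu_i\|\,M_j^{-1}\|\Delta_iu_i\|_{H^1}\big)^{1/2}\le C(M_{i-1}/M_j)^{1/2}d_{i-1}.$$
Also $u_i\in V_{M_j}$ for $i>j_0$, and $\|u_{j_0}\|_{H^1}\le C\|u\|$ because $W_{j_0}$ is a fixed finite-dimensional space. Therefore
$$M_j^{1/2}d_j\le C\Big(\|u\|_{H^1}+\sum_{i=j_0}^{j-1}M_i^{1/2}d_i\Big),$$
and (9) follows by induction. ■

**Constructing the subspaces from the chain.** Let
$$\Omega_R=\big\{\|F\|_{H^\sigma}\le R,\ \ \|G_N\|\le RN\text{ for all }N\big\}.$$
Since $\|G_N\|^2$ is a $\chi^2$ variable with at most $N^2$ degrees of freedom, $P(\Omega_R)\to1$ as $R\to\infty$.

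**Lemma 11** *Fix $R$. For all sufficiently large $j_0$ there is a recursive construction, which stops at its first failure, with the following properties. If step $j$ succeeds, it yields a map $\Delta_j$ satisfying (7) and*
$$(I+\Delta_j)u=\sum_{c=0}^{K}q_c\,\Pi v_c(u),\qquad u\in U_j.\tag{11}$$
*Here $K\le j$, the $q_c$ are polynomials of degree at most $2j$ bounded by $C$ on $[0,1]$, and the $v_c:U_j\to W_{j-1}$ are linear maps of norm at most $CM_j^{\sigma+1}$. The probability that $\Omega_R$ holds and the construction fails at step $j$ is at most $(j+2)e^{-M_{j-1}/32}$.*

**Proof.** In this proof, constants and $o(\cdot)$ terms do not depend on $j_0$. Step $j$ will depend measurably on the earlier spaces and on the restrictions of $F$ and $G_{M_j}$ to $W_{j-1}$, and on nothing else random.

Suppose the earlier steps have succeeded. Write $m=M_{j-1}$, $M=M_j$, $a=a_M$ and $U=U_j$. Let $K$ be the power of two in $(j^{1-\delta}/2,j^{1-\delta}]$, and put $\nu=Km/64$. For large $j$ we have $M\le\nu\le jm$. By (5) and (6), the number $\Lambda=m^{-\sigma-1}/a$ satisfies
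$$\Lambda\le Cj^{(\sigma+1)\delta+1/2}(\log j)^{3/2}\le Cj^2,\qquad K^{-\sigma}\Lambda=o(j^{-\beta}).\tag{12}$$
For an interval $I$, define $[g]_I^2=\int_I(g^2+\nu^{-2}g'^2)$, and write $[g]$ when $I=[0,1]$. To obtain (7), it suffices to prove $[\Delta_ju]\le j^{-\beta}\|u\|$.

*(i) A Gaussian block not yet used.* Put
$$S=W_{j-2}+\mathbb R1,\qquad D=\{v\in W_{j-1}:v\perp P_MS\},\qquad D'=P_MD.$$
Then $\dim D\ge15m/16$, and $\|v\|\le2\|P_Mv\|$ on $D$ by (8). The subspaces $U$ and $D'$ of $V_M^0$ are orthogonal to each other and to $S$.

Condition on all $G_N$ with $N\ne M$. Then reveal successively the restrictions of $G_M$ to $W_{j_0},\dots,W_{j-2}$. At each stage, the next space is determined by what has already been revealed. Revealing a restriction amounts to revealing the orthogonal projection of $G_M$ on a known subspace of kernels. Orthogonal components of a standard Gaussian vector are independent. It follows by induction that, given all this information, the component of $G_M$ in the space of kernels annihilating $S$ is still standard Gaussian. The spaces $W_{j-1}$, $U$ and $D$ are now known.

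Let $u$ and $v$ run through orthonormal bases of $U$ and $D'$. The kernels $(u\otimes v+v\otimes u)/\sqrt2$ are orthonormal and annihilate $S$. Consequently the block
$$\Gamma=\operatorname{Proj}_U\,G_M\operatorname{Proj}_{D'}$$
has conditionally i.i.d. $N(0,1/2)$ entries, and it is conditionally independent of
$$F^\circ=F-a(\Gamma+\Gamma^*).$$
Condition on $F^\circ$ as well. For $v\in D$ we have $v\perp U$, so $Fv=F^\circ v+a\Gamma P_Mv$. On $\Omega_R$, (W2) gives
$$\|F^\circ\|_{H^\sigma}\le R+CaM^\sigma\|G_M\|\le C .$$

*(ii) Cancelling $F^\circ$ on a short interval.* Take a smooth partition of unity $\chi_c(x)=\chi(Kx-c)$, $0\le c\le K$, on $[0,1]$, with $\chi$ supported in $[-1,1]$. Let $I_c=[\frac{c-1}K,\frac{c+1}K]\cap[0,1]$. By (W1), the restrictions of $V_\nu$ to $I_c$ form a space of dimension at most $m/32+C\le m/16$.

Let $h_c$ be the Hilbert–Schmidt norm of $(I-P_\nu)F^\circ$ from $D$ into $H^1(I_c)$ with the norm $[\cdot]_{I_c}$. Let $h$ be that of $(I-P_{m/16})F^\circ$ from $D$ into $H^1$ with the norm $[\cdot]$. Apply (W2) to $F^\circ(\cdot,y)$ and integrate in $y$. Since the $I_c$ have bounded overlap, on $\Omega_R$ we get
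$$\sum_ch_c^2\le C\nu^{-2\sigma},\qquad h\le Cm^{-\sigma}.\tag{13}$$
An operator of Hilbert–Schmidt norm $h$ has at most $m/16$ singular values above $4h/\sqrt m$. Hence each of the following four conditions holds on a subspace of $D$ of codimension at most $m/16$:
$$\begin{aligned}
&P_\nu F^\circ v=0\ \text{ on }I_c,&&[(I-P_\nu)F^\circ v]_{I_c}\le4h_cm^{-1/2}\|v\|,\\
&P_{m/16}F^\circ v=0,&&[(I-P_{m/16})F^\circ v]\le4hm^{-1/2}\|v\|.
\end{aligned}$$
The intersection $D_c$ of these four subspaces does not depend on $\Gamma$. It has dimension at least $m/2$, and
$$[F^\circ v]_{I_c}\le4h_cm^{-1/2}\|v\|,\qquad[F^\circ v]\le4hm^{-1/2}\|v\|\qquad(v\in D_c).\tag{14}$$

*(iii) Reproducing the target on that interval.* Let $U^c$ be the orthogonal complement, within $U$, of the functions that vanish on $I_c$. Since $U\subset V_\nu$, we have $\dim U^c\le m/16$.

We use Theorem II.13 of Davidson & Szarek (2001). For a standard Gaussian $p\times q$ matrix with $p\le q$, each of the events $s_{\min}\le\sqrt q-\sqrt p-t$ and $s_{\max}\ge\sqrt q+\sqrt p+t$ has probability at most $e^{-t^2/2}$. Take $t=\sqrt m/4$. Outside an event of conditional probability at most $(K+2)e^{-m/32}$, the operator norm of $\Gamma$ is at most $2\sqrt M$, and every map
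$$\operatorname{Proj}_{U^c}\Gamma:P_MD_c\to U^c$$
has a right inverse of norm at most $8/\sqrt m$. Declare failure otherwise.

We thus obtain linear maps $v_c:U\to D_c$ such that, writing $v_c$ for $v_c(u)$,
$$a\Gamma P_Mv_c=u\ \text{ on }I_c,\qquad\|v_c\|\le\frac{16}{a\sqrt m}\|u\|\le CM^{\sigma+1}\|u\|.\tag{15}$$
On $\Omega_R$, (12)–(15) and (W2) yield
$$\Big(\sum_c[Fv_c-u]_{I_c}^2\Big)^{1/2}\le\frac{C\nu^{-\sigma}}{am}\|u\|\le CK^{-\sigma}\Lambda\|u\|=o(j^{-\beta})\|u\|,\tag{16}$$
$$[Fv_c]\le C\big(\Lambda+\sqrt{M/m}\big)\|u\|\le Cj^2\|u\|.\tag{17}$$

*(iv) Gluing with polynomials.* Apply Jackson's theorem to $\chi_c'$ and integrate (see DeVore & Lorentz (1993)). This gives polynomials $p_c$ of degree at most $j$ with $\|p_c-\chi_c\|_{C^1}\le C_rK^{r+1}j^{-r}$. For a large fixed $r$, the bound is $O(j^{-5})$. Put
$$e=\sum_cp_cFv_c-u=\sum_c\chi_c(Fv_c-u)+\sum_c(p_c-\chi_c)Fv_c .$$
For the first sum, use (16), bounded overlap and $\|\chi_c'\|_\infty\le C\nu$. For the second, use (17) and $K\le j$. We obtain $[e]=o(j^{-\beta})\|u\|$.

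By Sobolev embedding and (5), $f$ is Hölder continuous with an exponent greater than $\beta$. Jackson's theorem gives a polynomial $q$ of degree at most $j$ with $\|q/f-1\|_\infty=o(j^{-\beta})$. Markov's inequality for polynomials and $f\in H^1$ give $\|(q/f)'\|\le Cj^2$. Since $\|g\|_\infty\le C\sqrt\nu\,[g]$ for $g\in H^1$,
$$[(q/f-1)g]\le\big(o(j^{-\beta})+Cj^2\nu^{-1/2}\big)[g]=o(j^{-\beta})[g].$$
Define $\Delta_j$ by (11) with $q_c=qp_c$, and declare failure if (7) is violated. We have
$$\Delta_ju=e+(q/f-1)(u+e),$$
and $[u]\le C\|u\|$ by (W2). Thus $[\Delta_ju]=o(j^{-\beta})\|u\|$ on $\Omega_R$. For large $j_0$, this last kind of failure cannot occur on $\Omega_R$. ■

**Proof of Proposition 3.** The sum of the failure probabilities in Lemma 11 tends to zero as $j_0\to\infty$. Letting also $R\to\infty$, we see that almost surely the construction never fails for some $j_0$. Fix such a realization with $F\in\mathcal P_\sigma$.

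We define linear maps $\mathcal R_j$ from $W_j$ to polynomials in $x_0,\dots,x_j$ such that $O\mathcal R_jw=w$. On $W_{j_0}$, take $w\mapsto w(x_0)$. For $w=w'+(I+\Delta_j)u$ with $w'\in W_{j-1}$ and $u\in U_j$, set
$$\mathcal R_jw=\mathcal R_{j-1}w'+\sum_cq_c(x_0)\,\big(\mathcal R_{j-1}v_c(u)\big)(x_1,\dots,x_j).$$
The identity $O\mathcal R_jw=w$ follows from (11) and the Markov property. For large $L$, the map $\mathcal R_L$ takes values in $\mathcal Q_L$.

Let $B_j$ be the norm of $\mathcal R_j$ from $\|\cdot\|$ to $|\cdot|_1$. Expansion in Chebyshev polynomials gives $|q_c|_1\le C^j$. By (10), $\|u\|+\|w'\|\le C\|w\|$. Hence $B_j\le C^jM_j^{\sigma+1}B_{j-1}$. By (5) and (6), for large $L$,
$$\log B_L\le\tfrac12(\sigma+1)\delta L^2\log L+O(L^2)\le L^2\log L .$$
Take $\mathcal R=\mathcal R_L\operatorname{Proj}_{W_L}$. By (9) and (6), the first inequality of (4) holds for large $L$ with $\kappa=\delta/3$. ■

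### 3.2 Moment bounds and proof of Theorem 7.

Fix $F\in\mathcal P_\sigma$ satisfying Proposition 3. Constants may now depend on $F$ and $k$. Put $\eta=L^{-\kappa L}$ and $B=L^{L^2}$. The choice of $L$ gives
$$L\log L\sim\ell_n/\sqrt{80},\qquad\sqrt\lambda\,B\le n^{-1/10}\le\eta\quad\text{for large }n.\tag{18}$$

**Lemma 12** *Let $\mathcal E$ be the event that $\|\hat S_i-S_i\|_{\rm op}\le\lambda/2$ for $i=0,1,2$. Then $P_F(\mathcal E^c)\le n^{-1/4}$ for large $n$.*

**Proof.** For a small fixed $t>0$, Cauchy's formula gives $|A_d(y)|\le2\,d!\,t^{-d}e^{t|y|}$. By (K1), $EA_d(x+\varepsilon_1)^2\le(Cd)^{2d}$ for $d\ge1$ and $x\in[0,1]$. Each summand of (3) therefore has second moment at most $L^{(8+o(1))L^2}\le n^{1/5+o(1)}$.

Since $F$ is positive and continuous, $\pi(x,y)\ge(1-\rho)f(y)$ for some $\rho<1$. So $\Pi$ has norm at most $\rho$ on the centred functions of $L^2(f)$. By the Markov property, summands at lag $h\ge2L+2$ have correlation at most $\rho^{h-2L-1}$ in absolute value. The variance of (3) is thus at most $n^{-4/5+o(1)}$.

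The matrices have $(2L+1)^{2L+2}=n^{o(1)}$ entries. Markov's inequality for the squared Frobenius norm gives $P_F(\mathcal E^c)\le n^{-3/10+o(1)}$. ■

**Lemma 13** *Let $c_{rs}=\iint\varphi_r(x)\varphi_s(y)F(x,y)\,dx\,dy$. On $\mathcal E$, for large $n$ and $1\le J\le\eta^{-1/2}$,*
$$\max_{r,s\le J}|\hat c_{rs}-c_{rs}|\le C\eta J^2 .$$

**Proof.** Complexify all spaces, and put $\|Q\|_*^2=\bar Q^{\top}\hat SQ$. On $\mathcal E$, (2) gives
$$\|Q\|_*^2\ge\int|OQ|^2f+\frac\lambda2|Q|^2,\qquad|Q^{\top}\hat S_2\tilde Q|\le\|Q\|_*\|\tilde Q\|_* .\tag{19}$$
The matrix $\Xi$ is self-adjoint for this norm, so $e^{i\omega\Xi}$ is unitary for real $\omega$.

Let $u\in H^1$ and $\|Q\|_*\le1$, so that $|Q|\le\sqrt{2/\lambda}$. By (2) and (4),
$$\begin{aligned}
\bar Q^{\top}\hat S\big(\Xi\mathcal Ru-\mathcal R(xu)\big)&=\bar Q^{\top}\big(\hat S_1\mathcal Ru-\hat S\,\mathcal R(xu)\big)\\
&=\int\overline{OQ}\,\big(x\,O\mathcal Ru-O\mathcal R(xu)\big)f+\theta,
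\end{aligned}$$
where $|\theta|\le C\sqrt\lambda B\|u\|$. Both $x\,O\mathcal Ru$ and $O\mathcal R(xu)$ are within $C\eta\|u\|_{H^1}$ of $xu$ in $L^2$. Taking the supremum over $Q$ and using (18), we get
$$\|\Xi\mathcal Ru-\mathcal R(xu)\|_*\le C\eta\|u\|_{H^1}.\tag{20}$$

Let $e_\omega(x)=e^{i\omega x}$. Then
$$\frac d{d\omega}\big(e^{-i\omega\Xi}\mathcal Re_\omega\big)=ie^{-i\omega\Xi}\big(\mathcal R(xe_\omega)-\Xi\mathcal Re_\omega\big).$$
Integrate from $0$, using $\mathcal Re_0=\mathbf 1$ and (20). This gives $\|\mathcal Re_\omega-e^{i\omega\Xi}\mathbf 1\|_*\le C\eta(1+|\omega|)^2$. For $r\le J$ it follows that
$$\|\mathcal R\varphi_r-\varphi_r(\Xi)\mathbf 1\|_*\le C\eta J^2,\qquad\|\varphi_r(\Xi)\mathbf 1\|_*\le\sqrt2\,\|\mathbf 1\|_*\le C .$$
By (19), $\hat c_{rs}$ is within $C\eta J^2$ of $(\mathcal R\varphi_r)^{\top}\hat S_2\mathcal R\varphi_s$. Replacing $\hat S_2$ by $S_2$ changes this number by at most $\lambda B^2\le\eta^2$. Finally, (2) and (4) show that $(\mathcal R\varphi_r)^{\top}S_2\mathcal R\varphi_s$ is within $C\eta J$ of $c_{rs}$. ■

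**Proof of Theorem 7.** It suffices to treat $p'\ge2$. Take $J=\lfloor\eta^{-1/4}\rfloor\le L^L$. For $g\in H^1([0,1]^2)$, let $g_J$ be its cosine expansion truncated to $r,s\le J$. Then $\|g-g_J\|\le CJ^{-1}\|g\|_{H^1}$ and $\|g_J\|_{H^1}\le\|g\|_{H^1}$.

On $\mathcal E$, Lemma 13 gives
$$\|\hat F_J-F_J\|\le C\eta J^3\le C/J,\qquad\|\hat F_J\|_{H^1}\le\|F\|_{H^1}+C\eta J^4\le C.$$
Hence $\hat J\ge J$ for large $n$, and $\hat F_J$ is the truncation of $\hat F$. Since $\|\hat F\|_{H^1}\le\log n$,
$$\|\hat F-F\|\le CJ^{-1}\log n,\qquad\|\hat F-F\|_{H^1}\le C\log n.$$
The same bounds hold for $\hat f-f$. The Gagliardo–Nirenberg inequalities in dimensions two and one give
$$\|\hat F-F\|_{p'}\le CJ^{-2/p'}\log n,\qquad\|\hat f-f\|_\infty\le CJ^{-1/2}\log n.$$
For large $n$ we then have $\hat f\ge\frac12\min f\ge1/\log n$, and
$$\hat\pi-\pi=\frac{\hat F-F+\pi(f-\hat f)}{\hat f}.$$
Both errors are therefore at most $CJ^{-1/p'}\log n$ on $\mathcal E$.

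Off $\mathcal E$, they are at most $C\log^2n$, by Sobolev embedding and steps [4] and [5]. By Lemma 12, this event contributes a negative power of $n$ to the risk. By (18), $\log J\sim\kappa\ell_n/(4\sqrt{80})$. The theorem follows with $c=\kappa/(40p')$. ■

### 3.3 Entropy bounds and proofs of Theorems 4 and 5.

Let
$$\mathcal P_\sigma(R)=\{F\in\mathcal P_\sigma:\ \|F\|_{H^\sigma}\le R,\ \ 1/R\le F\le R\}.$$
These sets exhaust $\mathcal P_\sigma$ as $R$ runs through the integers. Constants may now depend on $R$.

**Lemma 14** *Let $\mathcal H_n\ge\log n$. Suppose that, for each $R$ and all large $n$, $\mathcal P_\sigma(R)$ can be divided into at most $e^{\mathcal H_n}$ classes, within each of which the laws of the data differ by at most $1/4$ in total variation. Then any estimator of $f$ or of $\pi$ has $L^1$ risk at least $\mathcal H_n^{-\sigma-2}$, for almost every $F$ and all large $n$.*

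**Proof.** Put $\epsilon=\mathcal H_n^{-\sigma-2}$, and let $\mathcal B_n$ be the set of $F\in\mathcal P_\sigma(R)$ at which the risk is less than $\epsilon$. At such a point, the error is at most $3\epsilon$ with probability at least $2/3$. If $F,F'\in\mathcal B_n$ lie in the same class, the two corresponding events intersect. Their targets are then within $6\epsilon$ in $L^1$.

Since $\pi\ge R^{-2}$, a transition contracts the $L^1$ norm of functions with integral zero by the factor $1-R^{-2}$. The identity $f-f'=(f-f')\Pi+f'(\Pi-\Pi')$ gives $\|f-f'\|_1\le R^3\|\pi-\pi'\|_1$. For either target, the stationary densities of $\mathcal B_n$ are thus covered by $e^{\mathcal H_n}$ balls of radius $6R^3\epsilon$ in $L^1$.

Under (1), $f=f_0+\zeta$. Take the power of two $N\in[8\mathcal H_n,16\mathcal H_n)$ and condition on everything except $g_N$. The $N/2$ coefficients of $f$ in $V_N\ominus V_{N/2}$ are independent Gaussian variables with standard deviation $a_N$. By (W1), the probability that $f$ lies in a given ball is at most
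$$\big(C\sqrt N\,\epsilon/a_N\big)^{N/2}\le e^{-N/2}\le e^{-4\mathcal H_n}$$
for large $n$, because $\sqrt N\epsilon/a_N\to0$. Hence $P(F\in\mathcal B_n)\le e^{-3\mathcal H_n}\le n^{-3}$. The Borel–Cantelli lemma concludes the proof. ■

Expand $x\mapsto k(\cdot-x)$ by Taylor's formula around the points of a fixed grid of mesh $1/(2C_0)$. By (K2), we obtain a space $\mathcal Y\subset L^1(\mathbb R)$ and functions $\tilde k(x,\cdot)\in\mathcal Y$, measurable in $x$, with
$$\dim\mathcal Y\le C\log n,\qquad\sup_{x\in[0,1]}\|k(\cdot-x)-\tilde k(x,\cdot)\|_1\le n^{-4}.\tag{21}$$
Recall also that the unit ball of a $d$-dimensional normed space has a $t$-net of size at most $(3/t)^d$, for $t\le1$.

**Proof of Theorem 5.** By (21), the density of one block is within $2n^{-3}$ of $\mathcal Y^{\otimes b_n}$ in $L^1$. An $n^{-2}$-net of the ball of radius two in that space has logarithmic size at most $(C\log n)^{b_n+1}\le(\log n)^{3b_n}$. Kernels assigned to the same net point give laws for $n$ independent blocks that differ by $O(1/n)$. Apply Lemma 14 with $\mathcal H_n=(\log n)^{3b_n}$. ■

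**Proof of Theorem 4.** We verify the hypothesis of Lemma 14 with $\mathcal H_n=e^{11\ell_n}$. All norms in this proof are $L^1$ norms in all variables, or the associated operator norms.

Define
$$(T\alpha)(y_1,\dots,y_{t+1},x')=\int\alpha(y_1,\dots,y_t,x)\,k(y_{t+1}-x)\,\pi(x,x')\,dx .$$
This operator is a contraction, and $\alpha_t=T^tf$ is the density of $(Y_1,\dots,Y_t,X_{t+1})$.

Let $N$ be the power of two in $[e^{\ell_n},2e^{\ell_n})$. With $P_N$ acting on the last variable, put $T_0=P_NT$ and $T_1=(I-P_N)T$. The trace theorem bounds $\pi(x,\cdot)$ in $H^{\sigma-1/2}$, uniformly in $x$. By (W2), for large $n$,
$$\|T_1\|\le CN^{1/2-\sigma}\le N^{-1/2},\qquad\|T_0\|\le2 .$$
Set $r=\lceil8\log n/\ell_n\rceil$, so that $\|T_1\|^r\le n^{-4}$.

*The classes.* Let $\phi_1,\dots,\phi_N$ be an orthonormal basis of $V_N$. Associate with $F$ the $r(N+1)$ functions
$$T_0T_1^ig,\qquad0\le i<r,\quad g\in\{f,\phi_1,\dots,\phi_N\}.\tag{22}$$
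Each has norm at most two. Replacing $k$ by $\tilde k$ moves it by at most $Crn^{-4}$, into the fixed space $\mathcal Y^{\otimes(i+1)}\otimes V_N$. Using $n^{-4}$-nets, divide $\mathcal P_\sigma(R)$ into classes within which corresponding functions (22) differ by at most $n^{-3}$. The logarithm of the number of classes is at most
$$r(N+1)N(C\log n)^{r+1}=e^{(10+o(1))\ell_n}\le\mathcal H_n .$$

*Comparison within a class.* Let $F,F'$ lie in the same class, and use primes for objects attached to $F'$. Put $\gamma_t=P_N\alpha_t'$. Then $\gamma_{t+1}=T_0'\alpha'_t$ and
$$\alpha'_t=\sum_{i=0}^{t-1}(T_1')^i\gamma_{t-i}+(T_1')^tf' .$$
Insert the same functions $\gamma_t$ into the recursion for $F$:
$$\tilde\alpha_t=\sum_{i=0}^{t-1}T_1^i\gamma_{t-i}+T_1^tf .$$
We have $\tilde\alpha_0=f$ and $\tilde\alpha_{t+1}=\gamma_{t+1}+T_1\tilde\alpha_t$. Therefore
$$\begin{aligned}
\tilde\alpha_{t+1}-T\tilde\alpha_t&=T_0'\alpha_t'-T_0\tilde\alpha_t\\
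&=\sum_{i=0}^{t-1}\big(T_0'(T_1')^i-T_0T_1^i\big)\gamma_{t-i}+T_0'(T_1')^tf'-T_0T_1^tf .
\end{aligned}$$

Write $\gamma_s=\sum_{m=1}^N\gamma_{s,m}(y_1,\dots,y_s)\,\phi_m(x)$. Since $\alpha_s'$ is a probability density with last marginal $f'$, we have $\|\gamma_{s,m}\|_1\le\int|\phi_m|f'\le R$. Each term with $i<r$ thus has norm at most $RNn^{-3}$. The terms with $i\ge r$ sum to at most $CNn^{-4}$. The final difference has norm at most $n^{-3}$, by (22) if $t<r$ and by the bounds on $T_1,T_1'$ otherwise. Since $T$ is a contraction, these errors add:
$$\|\tilde\alpha_n-\alpha_n\|_1\le CrNn^{-2}\longrightarrow0 .$$

Finally, $V_N$ contains the constants. So $P_N$ preserves integrals in $x$, and functions in the range of $T_1$ integrate to zero in $x$. It follows that $\int\tilde\alpha_n\,dx=\int\alpha_n'\,dx$. The densities of $(Y_1,\dots,Y_n)$ under $F$ and $F'$ therefore differ by at most $CrNn^{-2}$ in $L^1$, and Lemma 14 applies. ■
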